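# A ROTATING LEAST-INDEX RULE FOR LEMKE'S ALGORITHM AND COTTLE'S ALGORITHM WITH SUFFICIENT MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chang proved that the least-index rule makes Lemke's algorithm and Cottle's parametric algorithm finite when the matrix is a P-matrix or is positive semi-definite. We extend this result to all (row and column) sufficient matrices by letting the order of the indices rotate under the control of $n$ counters. The new rule looks only at the list of blocking variables and at whether the parameter has changed. It uses no perturbation.

No rotation ever occurs if the matrix is a P-matrix, a positive semi-definite matrix, or a sufficient matrix of order at most five. In these cases the new rule is the ordinary least-index rule, which is therefore finite. An example with a sufficient matrix of order six shows that the ordinary rule can circle in both algorithms. Thus some modification is necessary, and six is the least order at which it is needed.

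## 1. Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the *linear complementarity problem* $(q,M)$ asks for vectors $w,z$ with

$$w=q+Mz,\qquad w\ge0,\qquad z\ge0,\qquad w^Tz=0. \tag{1}$$

The problem is *feasible* if the first three conditions can be met. The matrix $M$ is *column sufficient* if

$$z_i(Mz)_i\le0\ \text{ for all } i\quad\Longrightarrow\quad z_i(Mz)_i=0\ \text{ for all } i.$$

It is *row sufficient* if $M^T$ is column sufficient, and *sufficient* if it has both properties [8]. P-matrices and positive semi-definite matrices are sufficient.

When ties occur in the ratio test, a pivoting method may *circle*, that is, repeat a sequence of bases forever. Lexicographic rules prevent this by comparing further columns of the schema; see [4] for parametric problems with sufficient matrices and [18] for oriented matroids. Least-index rules, which go back to Murty [15] and Bland [2], need no such comparisons.

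Chang [3] showed that, for P-matrices and positive semi-definite matrices, the least-index rule gives finiteness of three methods: the Dantzig–Cottle principal pivoting method, Lemke's algorithm [14], and Cottle's parametric algorithm [5]. Cottle and Chang [7] extended the first of these results to sufficient matrices. Index rules are also finite for the criss-cross method with sufficient matrices [9], [12], [13], but that method does not keep the variables nonnegative.

Chang obtained his other two results by bordering $M$ with one row and one column, and this argument requires the bordered matrix to stay in the class. The problem of finding a least-index result for Lemke's algorithm with sufficient matrices is raised in the 1994 abstract [16]. We know of no later solution.

This paper treats the two remaining algorithms. In Section 2 we give a least-index rule with a changing order of the indices and prove that it is finite for every sufficient matrix (Theorem 1). In Section 3 we show that the order never changes on a class that properly contains Chang's two classes (Theorem 2), so that his results for these algorithms are special cases of ours. In Section 4 we show that the ordinary rule can circle on a sufficient matrix (Theorem 3). No claim is made for matrices that are only row sufficient or only column sufficient.

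## 2. The two algorithms with sufficient matrices

### 2.1. A brief review of the algorithms

Both algorithms work with a system

$$w=q+tp+Mz. \tag{2}$$

A *point* is a solution of (2), and a *direction* is a solution of $w=tp+Mz$. We write $x(v)$ for the value of the variable $v$ in a point or direction $x$. The complement of $v$ is $\bar v$, so that $\bar w_i=z_i$ and $\bar z_i=w_i$. A *complementary set* $C=\{c_1,\dots,c_n\}$ contains one variable $c_i$ from each pair $(w_i,z_i)$. A point or direction *lies on* $C$ if $\bar c_1,\dots,\bar c_n$ vanish in it.

A *step* starts from a point with $w,z\ge0$ lying on a set $C$ whose directions form a line. It follows one such direction $u$ as far as nonnegativity permits, possibly for a distance zero. At the end point $x$, the *blocking variables* are those $v\in C$ with $x(v)=0$ and $u(v)<0$. One of them, $v$, is chosen as the *exiting variable* and is replaced in $C$ by $\bar v$. We call this a *pivot*. The directions on the new set again form a line, and the next step takes the one in which $\bar v$ increases. The first step has $C=\{w_1,\dots,w_n\}$ and $u(t)>0$. An unblocked step ends the computation.

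**Lemke's algorithm.** Let $q\not\ge0$, and let $d\ge0$ satisfy $d_i>0$ whenever $q_i<0$. Put $p=-d$ and $t=-z_0$, and start with $z_0$ large. The artificial variable $z_0$ also blocks when it decreases to zero. It then has priority, and the algorithm stops with a solution of (1).

**Cottle's algorithm.** Let $q\ge0$, let $p$ be arbitrary, and start with $t=0$. The aim is to solve $(q+tp,M)$ for $t\ge0$. In [3] and [5] this algorithm is stated with principal pivots of orders one and two. A pivot of order two is the same as two successive pivots in our sense, with the same two ratio tests.

We call a step *rising* if $u(t)>0$ and *level* if $u(t)=0$. These terms refer to the direction, and apply also to steps of length zero.

### 2.2. Some properties of sufficient matrices

For the rest of Section 2, $M$ is sufficient. We use the following known facts [6], [8].

* **(S1)** Principal submatrices and principal pivotal transforms of $M$ are sufficient.
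* **(S2)** $m_{rr}\ge0$ for all $r$. If $m_{rr}=0$, then for each $j$ the entries $m_{rj}$ and $m_{jr}$ are both zero or have opposite signs.
* **(S3)** A feasible problem (1) with a row sufficient matrix has a solution.

Two vectors *agree in sign* if corresponding entries are both positive, both negative or both zero. A nonzero vector of a subspace is *elementary* if its support is minimal. Elementary vectors with the same support are proportional. Every vector $y$ of a subspace is a *conformal sum* of elementary vectors, meaning that each nonzero entry of a summand has the sign of the corresponding entry of $y$ [17].

**Lemma 1.** *Every step is rising or level, and the step following a level step is rising. For a level step on $C$ with direction $g$, there is a vector $\eta$ which agrees in sign with $(g(c_1),\dots,g(c_n))$ and satisfies*

$$\sum_j\eta_j\,u(\bar c_j)=-u(t)\qquad\text{for every direction }u. \tag{3}$$

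*Proof.* The first step is rising. Consider any rising step, on a set $\{b_1,\dots,b_n\}$. No nonzero direction on this set has $t=0$, so the set is a basis. The directions are therefore the solutions of

$$b_j=\tilde p_jt+\sum_l\tilde m_{jl}\bar b_l\qquad(j=1,\dots,n),$$

where $(\tilde m_{jl})$ is sufficient by (S1). If $b_r$ exits, then $\tilde p_r<0$. The next direction $g$, scaled so that $g(\bar b_r)=1$, has $g(t)=\tilde m_{rr}/|\tilde p_r|\ge0$.

Suppose $\tilde m_{rr}=0$. The new set has $c_r=\bar b_r$, and for $j\ne r$ it has $c_j=b_j$ and $g(c_j)=\tilde m_{jr}$. Row $r$ of the schema is (3) with

$$\eta_r=1/|\tilde p_r|,\qquad \eta_j=-\tilde m_{rj}/|\tilde p_r|\quad(j\ne r).$$

The signs are as stated by (S2). If $c_l$ exits at the end of this level step, then $\eta_l<0$. By (3), the following direction has $u(t)=-\eta_lu(\bar c_l)>0$. The lemma follows by induction. □

For the next lemma, name the variables of each pair $s_j$ and $\lambda_j$, in either order. With $u$ ranging over directions, put

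$$U=\{u(s): u(t)=0,\ u(\lambda)=0\},\qquad W=\{u(\lambda):u(t)=0\},\qquad U'=W^\perp. \tag{4}$$

Part (a) below is a signed form of the correspondence between row and column dependences of a sufficient matrix (compare [19]). Part (c) is an instance of the duality theorem of oriented matroid programming [1, Ch. 10]. We include proofs.

**Lemma 2.**

(a) *$U$ and $U'$ have the same dimension and the same sign vectors. So do $U^\perp$ and $W$.*

(b) *If $g\in U$, $h\in W$ and $g_jh_j\le0$ for all $j$, then $g_jh_j=0$ for all $j$.*

(c) *Let $A$ be a translate of $U$ and $D$ a translate of $W$, each containing a nonnegative vector. Then there are nonnegative $s^*\in A$ and $\lambda^*\in D$ with $s_j^*\lambda_j^*=0$ for all $j$.*

*Proof.* (a) Among the partitions $(B,N)$ of the indices for which $s_B,\lambda_N$ form a basis, take one with $|N|$ least. The directions with $t=0$ satisfy

$$s_B=E\lambda_B+Gs_N,\qquad \lambda_N=H\lambda_B+Zs_N.$$

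A nonzero principal minor of $Z$ would permit a pivot that decreases $|N|$. Hence $Z_{ii}=0$ and $Z_{ij}Z_{ji}=0$, and (S2) gives $Z=0$. By (S2) again, $G'=-H^T$ agrees in sign with $G$. Moreover,

$$U=\{s:s_B=Gs_N\},\qquad U'=\{\eta:\eta_B=G'\eta_N\}.$$

If $G_{ij}\ne0$, the principal minor on $\{i,j\}$ is $-G_{ij}H_{ji}>0$. So exchanging $i$ and $j$ between $B$ and $N$ gives another partition with $|N|$ least. Any two sets of coordinates that parametrize $U$ are connected by such exchanges, and the same holds for $U'$. Thus every set that parametrizes $U$ or $U'$ occurs as $N$.

Each elementary vector of $U$ is a multiple of a column of $\binom GI$ for some such $N$, and the corresponding column of $\binom{G'}I$ agrees with that column in sign. The same holds with $U$ and $U'$ interchanged. For $U^\perp$ and $W$, use the rows of $(I,-G)$ and $(I,-G')$. Conformal sums now give (a).

(b) Choose $\eta\in U'$ agreeing in sign with $g$. The terms of $\eta^Th=0$ are nonpositive, so they all vanish.

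(c) Write $A$ as $s_B=a+Gs_N$ and $D$ as $\lambda_N=b+H\lambda_B$. We must solve the feasible linear complementarity problem with constant column $\binom ab$ and matrix

$$Q=\begin{pmatrix}0&G\\H&0\end{pmatrix}.$$

By (S3), it is enough to show that $Q$ is row sufficient. Given $y$, put $\xi=(y_B,-G^Ty_B)\in U^\perp$ and $\eta=(G'y_N,y_N)\in U'$. Then $y_j(Q^Ty)_j=-\xi_j\eta_j$ for all $j$. Suppose these numbers are nonpositive, and choose $g\in U$ agreeing in sign with $\eta$. Since $g^T\xi=0$, they all vanish. □

### 2.3. The algorithms with the rotating least-index rule

The indices are assigned distinct *ranks* $1,\dots,n$. Initially index $i$ has rank $i$. Each rank $k$ has a counter $\nu_k$, initially zero.

**Rotating least-index rule.** At the end of each blocked step, unless $z_0$ is blocking, do the following.

* **(A)** Choose as exiting variable the blocking variable whose index has least rank. Let $i$ be its index and $k$ its rank. We call $k$ the *rank of the pivot*.
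* **(B)** If the step changed $t$, set all counters to zero. In every case, set $\nu_l=0$ for $l<k$ and increase $\nu_k$ by one.
* **(C)** If $\nu_k=3$, reset it to zero. Let $j$ be the first index after $i$, in the cyclic order $1,\dots,n,1,\dots$, whose rank is at most $k$. Interchange the ranks of $i$ and $j$.

Without (C), this is the ordinary least-index rule of [3]. Orders that depend on the history of the computation are familiar in other methods; see Cunningham's round-robin rule [10] and the rules in [9]. Here the purpose of the rotation is to let every index take its turn as the last one to be chosen.

We first study strings of pivots during which $t$ is constant. Lemmas 3 and 4 hold for any way of breaking ties.

A *window* is a string of consecutive pivots at which $t$ has the same value, together with a set $K$ containing the indices of all their exiting variables. The steps of the window are those that end in these pivots, and the points of the window are their end points. A *move* is a step of the window, other than the first, that has positive length. Every move is level, and some variable with index in $K$ decreases to zero in it.

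The complementary sets of a window agree outside $K$. By Lemma 1, either the first of them or its successor is a basis. In the schema of this basis, set the nonbasic variables with indices outside $K$ to zero, and delete the rows with indices outside $K$. The resulting *reduced system* has the form (2), and its matrix is sufficient by (S1). Its points and directions correspond one-to-one to those of (2) in which the suppressed nonbasic variables vanish. In particular, the directions on each set of the window still form a line, and (3) holds with the sum taken over $K$. **All arguments about a window take place in its reduced system.**

An exit is *sole* if the exiting variable is the only blocking variable with index in $K$. It is rising or level according to the step that it ends. We say that the index $i$ *returns* if one variable of the pair $i$ has a rising sole exit and the other has a sole exit later in the window.

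The next lemma adapts the comparison of almost terminal schemas used in [7], [12] and [13].

**Lemma 3.** *In any window the following hold.*

(a) *If $v$ is positive at one point, then $\bar v$ is zero at all points.*

(b) *If $v$ and $\bar v$ both have sole exits, one of these exits is rising and the other is level.*

(c) *Suppose $v$ has a rising sole exit at the point $x$, and $\bar v$ has a later sole exit. Then a move occurs after the first exit and before the second. The first such move starts at $x$ and makes $\bar v$ positive.*

*Proof.* (a) The difference of two points $x,x'$ of the window is a direction with $t=0$. Its product in the pair $j$ is $-x(w_j)x'(z_j)-x'(w_j)x(z_j)\le0$. By column sufficiency, all these products vanish.

(b) Let the two steps have end points $x,x'$ and directions $u,u'$. If they are of the same type, scale the directions so that $u(t)=u'(t)$. For small $\varepsilon>0$, put $X=x+\varepsilon u$ and $X'=x'+\varepsilon u'$. Then

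$$X(v)<0=X(\bar v),\qquad X'(\bar v)<0=X'(v).$$

Since the exits are sole, all other pairs are nonnegative and complementary in both $X$ and $X'$. Thus $X-X'$ is a direction with $t=0$ whose products are all nonpositive, and one of them is negative. This contradicts column sufficiency.

(c) Let $u$ be the direction of the rising step, with $u(t)=1$, and let $i$ be the index of $v$. Consider a level step that starts at $x$, with set $C$, direction $g$ and vector $\eta$. Suppose that

$$\text{every variable other than }\bar v\text{ that decreases along }g\text{ is positive at }x. \tag{5}$$

We claim that $g(\bar v)>0$. By (3), $\sum_j\eta_ju(\bar c_j)=-1$. Take any $j$ with $\bar c_j\ne v$. Since $x(\bar c_j)=0$ and the exit of $v$ was sole, $u(\bar c_j)\ge0$. If $\eta_j<0$, then $x(c_j)>0$ by (5). In that case $c_j$ belonged to the set of the rising step, and $u(\bar c_j)=0$. All these terms are therefore nonnegative. It follows that $\bar c_i=v$ and $\eta_iu(v)<0$. Hence $\eta_i>0$, which proves the claim.

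If no move occurred, the step at whose end $\bar v$ exits would start and end at $x$. It would be level by (b), and it would satisfy (5) because the exit is sole. The claim would then contradict the fact that $\bar v$ is blocking. So there is a move. The first one starts at $x$ and satisfies (5), since it has positive length. Thus it makes $\bar v$ positive. □

By Lemma 3(a), we can name the variables so that every $\lambda_j$ vanishes at all points of the window. Define $U,W,U'$ by (4) for the reduced system. The $s$-parts of the points of the window lie in one translate $A$ of $U$. The set

$$D=\{u(\lambda):u\text{ is a direction with }u(t)=1\}$$

is a translate of $W$.

The direction $g$ of a move has $g(\lambda)=0$, so $g(s)\in U$. For its vector $\eta$, we have $\eta_j\ne0$ only when $c_j=s_j$. Hence (3) reads $\eta^Tu(\lambda)=-u(t)$, and

$$\eta\in U',\qquad \eta\text{ agrees in sign with }g(s),\qquad \eta^T\mu=-1\ \text{ for all }\mu\in D. \tag{6}$$

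Suppose that $i$ returns. By Lemma 3(c), the variable with the rising sole exit is $\lambda_i$. Let $x^i\in A$ be the $s$-part of the point at that exit. Let $\mu^i\in D$ be the $\lambda$-part of the direction of that step, scaled so that $t=1$. Then

$$x^i\ge0,\quad x^i_i=0,\qquad \mu^i_i<0,\quad\mu^i_j\ge0\ \ (j\ne i),\qquad x^i_j\mu^i_j=0\ \text{ for all }j, \tag{7}$$

and a move starts at $x^i$.

**Lemma 4.** *In any window, some index of $K$ does not return.*

*Proof.* Suppose that all of them return. Then (7) holds for every $i\in K$, and the window contains a move.

*Case I. $D$ contains a nonnegative vector.* Take $s^*\in A$ and $\lambda^*\in D$ from Lemma 2(c). By (6), $\lambda^*\ne0$. Choose $i$ with $\lambda^*_i>0$. Then $s^*_i=0=x^i_i$. Consider the vectors $s^*-x^i\in U$ and $\lambda^*-\mu^i\in W$. The product of their $i$-th entries is zero. For $j\neq i$, the product of their $j$-th entries is

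$$-s^*_j\mu^i_j-x^i_j\lambda^*_j\le0.$$

Lemma 2(b) now gives $x^i_j\lambda^*_j=0$ for all $j$.

Let $\eta$ belong to the move that starts at $x^i$. If $\eta_j<0$, then $s_j$ decreases in this move, so $x^i_j>0$ and $\lambda^*_j=0$. Therefore $\eta^T\lambda^*\ge0$, contrary to (6).

*Case II. $D$ contains no nonnegative vector.* By Farkas' lemma, there is a nonnegative $y\in W^\perp=U'$ such that $y^T\mu$ is a negative constant on $D$. Replacing $y$ by a suitable term of a conformal sum, we may assume that it is elementary. Since $y^T\mu^i<0$, (7) gives $y_i>0$. This holds for every $i\in K$.

A subspace that has an elementary vector with full support is a line. So by (6), the vector $\eta$ of any move is a positive multiple of $y$. Every $s_j$ then increases in that move, while every $\lambda_j$ stays at zero. But some variable with index in $K$ must decrease in a move, a contradiction. □

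We can now prove the main result.

**Theorem 1.** *Let $M$ be sufficient. With the rotating least-index rule, Lemke's algorithm and Cottle's algorithm terminate after finitely many pivots, whatever degeneracy is present. Fewer than $3^n n!$ pivots occur at any one value of $t$.*

*Proof.* Call a maximal string of consecutive pivots a *$k$-string* if all its pivots have rank at most $k$ and occur at the same value of $t$. During a $k$-string, the set $K$ of indices of rank at most $k$ does not change, so the string is a window for $K$. Every pivot of rank $k$ in it is a sole exit, by (A).

By (B) and maximality, $\nu_k$ is zero just before it can first be increased in the string. Within the string it is reset only by (C), and only (C) at rank $k$ changes the holder of rank $k$. Consequently the indices of $K$ hold rank $k$ in cyclic order, each for three pivots of rank $k$.

Suppose an index completes such a turn. Its three exits are successive exits of that index, so they are exits of $v,\bar v,v$ for some variable $v$. By Lemma 3(b), one of the first two is rising. It is followed by a sole exit of the complementary variable, and so the index returns.

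If the string had $3k$ pivots of rank $k$, every index of $K$ would return, contrary to Lemma 4. Hence it has at most $3k-1$ of them. Its other pivots form at most $3k$ strings of type $k-1$. By induction on $k$, a $k$-string has at most $T_k$ pivots, where

$$T_0=0,\qquad T_k+1=3k\,(T_{k-1}+1).$$

Thus $T_n=3^nn!-1$.

By Lemma 1, $t$ never decreases, so the pivots at one value of $t$ form an $n$-string. Each pivot occurs at a basic solution of (2), so only finitely many values of $t$ occur. □

**Corollary 1.** *Let $M$ be sufficient, and use the rotating least-index rule. Then Lemke's algorithm either solves $(q,M)$ or shows that it is infeasible. Cottle's algorithm solves $(q+tp,M)$ for every $t\ge0$ for which this problem is feasible.*

*Proof.* Suppose the last step is level and unblocked, and occurs at $t=\bar t$. Then $\eta\ge0$. By (3), every point $x$ satisfies $\sum_j\eta_jx(\bar c_j)=\bar t-x(t)$. Hence $(q+tp,M)$ is infeasible for $t>\bar t$.

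In Lemke's algorithm $\bar t<0$, since $z_0$ has not blocked, so $(q,M)$ is infeasible. A rising step of that algorithm is always blocked, so the only other outcome is a solution. In Cottle's algorithm the path supplies a solution for every value of $t$ that it reaches, and an unblocked rising step reaches all larger values. □

## 3. The ordinary least-index rule

We next give conditions under which part (C) of the rule is never used. For $S\subseteq\{1,\dots,n\}$ with complement $T$, define

$$U_S=\{y:\ M_{SS}y_S=0,\ \ y_T=M_{TS}y_S\},$$

$$U_S'=\{y:\ (M_{SS})^Ty_S=0,\ \ y_T=-(M_{ST})^Ty_S\}.$$

These are the spaces $U$ and $U'$ of (4) for the choice $s=(z_S,w_T)$. Their dimension is the nullity of $M_{SS}$, which is taken to be zero if $S$ is empty.

We need one fact of plane geometry. Call a vector in a translate of a subspace $Y$ *basic* if its support contains the support of no nonzero vector of $Y$.

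**Lemma 5.** *Let $Y,Y'$ be subspaces with the same sign vectors and with codimension at most two. For every translate $P$ of $Y$, there is a translate $P'$ of $Y'$ such that each basic vector of $P$ agrees in sign with some vector of $P'$.*

*Proof.* Let $a_j$ and $a'_j$ be the images of the unit vectors in the quotients by $Y$ and $Y'$. The linear dependences of these two families are $Y$ and $Y'$, and $P=\{y:\sum y_ja_j=b\}$ for some $b$.

The rays spanned by the nonzero vectors $\pm a_j$ divide the first quotient into cells: the origin, open rays and, in dimension two, open sectors. The signs of the dependences determine which $a_j$ vanish, which rays coincide, and which rays lie in the cone spanned by two independent rays. So the cells of the two quotients correspond one-to-one. Further, a cell lies in the relative interior of a cone spanned by independent vectors $\pm a_j$ exactly when its partner lies in the relative interior of the corresponding cone.

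Choose $b'$ in the partner of the cell of $b$, and put $P'=\{y:\sum y_ja'_j=b'\}$. A basic vector of $P$ places $b$ in the relative interior of such a cone. The corresponding representation of $b'$ has the same signs. □

**Theorem 2.** *Let $M$ be sufficient. Suppose that every $S\subseteq\{1,\dots,n\}$ satisfies at least one of the following conditions:*

(i) *$U_S'=\Delta U_S$ for a diagonal matrix $\Delta$ with positive diagonal, which may depend on $S$;*

(ii) *the nullity of $M_{SS}$ is at least $n-2$;*

(iii) *the nullity of $M_{SS}$ is at most $2$.*

*Then no counter of the rotating rule ever reaches three. In particular, Lemke's algorithm and Cottle's algorithm are finite with the ordinary least-index rule.*

*Proof.* The proof of Theorem 1 shows that if a counter reaches three, then some index returns in some window. We prove that no index returns.

Consider a window, with its variables named as before. Outside $K$, let $s_j$ be the variable that belongs to the complementary sets of the window. Put $S=\{j:s_j=z_j\}$. The spaces $U,U'$ of the reduced system are the projections of $U_S,U_S'$ onto the coordinates in $K$. Thus (i), (ii) and (iii) imply, respectively,

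$$U'=\Delta U\ \text{ (with $\Delta$ restricted to $K$)},\qquad \operatorname{codim}U\le2,\qquad \dim U\le2.$$

Suppose that $i$ returns, and put $\mu=\mu^i$ and $s^0=x^i$. Let $s^1,\dots,s^m$ be the $s$-parts of the end points of the successive moves up to the exit of $s_i$. By Lemma 3(c), $m\ge1$. Since $s^m_i=0$, (7) gives

$$s^0_j\mu_j=0,\qquad s^m_j\mu_j\ge0\qquad\text{for all }j. \tag{8}$$

Let $g^l=s^l-s^{l-1}$, let $\eta^l$ be the vector of the $l$-th move, and let $J_l$ be the set of $j$ for which $s_j$ belongs to the complementary set of that move. The directions on this set form a line, so the vectors of $U$ supported in $J_l$ are the multiples of $g^l$. By Lemma 2(a), the vectors of $U'$ supported in $J_l$ are the multiples of $\eta^l$. In particular, $g^l$ and $\eta^l$ are elementary. Also, each $s^l$ is a basic vector of $A$, because no nonzero direction on the set of a step vanishes in its exiting variable.

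*Cases (i) and (ii).* We find vectors $y^0,\dots,y^m$ in a single translate of $U'$, with $y^l$ agreeing in sign with $s^l$. In case (i), take $y^l=\Delta s^l$. In case (ii), apply Lemma 5 to $U$, $U'$ and $A$.

The difference $y^l-y^{l-1}$ belongs to $U'$ and is supported in $J_l$, so it is a multiple of $\eta^l$. The multiple is positive, since the exiting variable of the move decreases from a positive value to zero. By (6), $\mu^Ty^l$ is strictly decreasing in $l$. But (8) gives $\mu^Ty^0=0\le\mu^Ty^m$, a contradiction.

*Case (iii).* Apply Lemma 5 to $W$, $U^\perp$ and $D$, obtaining a translate $D'$ of $U^\perp$. Fix $\mu'\in D'$. We claim that if $g\in U$ and $\eta\in U'$ are elementary and agree in sign, then

$$\operatorname{sign}(g^T\mu')=\operatorname{sign}(\eta^T\mu). \tag{9}$$

Choose $j$ in the support of $\eta$. Since $\eta$ is elementary in $W^\perp$, the other coordinates in its support are linearly independent on $W$. Extend them to a set of coordinates that parametrizes $W$. The vector of $D$ that vanishes on this set is basic, so it agrees in sign with a vector of $D'$. Substituting these two vectors for $\mu$ and $\mu'$ does not change the inner products in (9), and reduces each to its $j$-th term. This proves the claim.

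By (6) and (9), $(g^l)^T\mu'<0$ for every $l$. Hence $(s^m-s^0)^T\mu'<0$. On the other hand, write $s^m-s^0$ as a conformal sum of elementary vectors $g\in U$. By (8), each summand has $g_j\mu_j\ge0$ for all $j$. So any $\eta\in U'$ agreeing with it in sign has $\eta^T\mu\ge0$. Now (9) gives $(s^m-s^0)^T\mu'\ge0$, a contradiction.

Thus the two rules generate the same pivots, and finiteness follows from Theorem 1. □

**Corollary 2.** *In both algorithms the two rules coincide, and are finite, if $M$ is a P-matrix, a positive semi-definite matrix, or a sufficient matrix of order at most five.*

*Proof.* For a P-matrix, (iii) always holds. For $n\le5$, every $S$ satisfies (ii) or (iii).

Let $M$ be positive semi-definite, and let $M_{SS}y_S=0$. The vector $z=(y_S,0)$ has $z^TMz=0$, and therefore $Mz=-M^Tz$. This gives $U_S\subseteq U'_S$. The dimensions are equal, so (i) holds with $\Delta=I$. □

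## 4. A circling example of minimal dimension

The geometry of the following example is borrowed from the non-Euclidean oriented matroid program of Edmonds, Fukuda and Mandel, in which simplex pivots of positive length form a circle [11], [1, Ch. 10]. We produce such a circle with a real sufficient matrix. The null space of $M$ determines the edges that are followed, while the null space of $M^T$ determines their orientation.

**Example.** Let $d=(1,1,1,1,1,1)^T$ and

$$q=\begin{pmatrix}-181\\-181\\-181\\-91\\-91\\-91\end{pmatrix},\qquad
M=\begin{pmatrix}
7&4&1&0&3&3\\
1&7&4&3&0&3\\
4&1&7&3&3&0\\
0&3&3&2&0&1\\
3&0&3&1&2&0\\
3&3&0&0&1&2
\end{pmatrix}.$$

The data are invariant under the permutation

$$\sigma:\quad 1\to3\to2\to1,\qquad 4\to6\to5\to4.$$

**The matrix is sufficient.** Put $\theta=1-z_0$. Every solution of $w=q+z_0d+Mz$ satisfies

$$\begin{aligned}
6w_4&=-3\theta-w_1+3w_2+w_3,\\
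6w_5&=-3\theta+w_1-w_2+3w_3,\\
6w_6&=-3\theta+3w_1+w_2-w_3.
\end{aligned} \tag{10}$$

In particular, $M$ has rank at most three. Its diagonal is positive, and its principal minors of order two take the values $45,4,14,5$. Up to $\sigma$, its principal minors of order three are as follows.

| indices | 123 | 124 | 125 | 126 | 145 | 245 | 345 | 456 |
|---|---|---|---|---|---|---|---|---|
| minor | 324 | 27 | 27 | 9 | 10 | 10 | 1 | 9 |

Thus $M$ has rank three, all its principal minors are nonnegative, and any three of its rows span its row space.

Suppose $z_j(Mz)_j\le0$ for all $j$. Let $R$ be the support of $z$, and let $J$ be the set on which the inequality is strict. Assume $J\ne\emptyset$. Then $(M_{RR}+\Gamma)z_R=0$, where $\Gamma$ is diagonal, positive on $J$ and zero elsewhere. All terms in the expansion of $\det(M_{RR}+\Gamma)$ by principal minors are nonnegative, so all vanish. In particular the principal minor on $R\setminus J$ vanishes, and $|R\setminus J|\ge4$. But $Mz$ vanishes on $R\setminus J$, so $Mz=0$. This contradicts $J\neq\emptyset$. The same argument applies to $M^T$.

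**The ordinary rule circles.** The first three pivots occur at $z_0=181$. First $w_1,w_2,w_3$ are tied, and $w_1$ exits. Next $w_2,w_3$ are tied, and $w_2$ exits. Then $w_3$ exits. In the fourth step, $z_1=z_2=z_3$ increase to $15$ and $z_0$ decreases to $1$.

From then on $z_0=1$ and $w=0$ at every point, so that

$$\begin{aligned}
6z_1&=90+z_4-3z_5-z_6,\\
6z_2&=90-z_4+z_5-3z_6,\\
6z_3&=90-3z_4-z_5+z_6.
\end{aligned} \tag{11}$$

In the table below, $S$ is the set of $j$ with $z_j\in C$. The rising directions, scaled so that $\theta$ increases at rate one, are read from (10). The level steps are read from (11).

| step | $S$ | $u(w)$, if rising | $z$ at the end | blocking | exiting |
|---|---|---|---|---|---|
| 4 | 123 | $(0,0,0,-\frac12,-\frac12,-\frac12)$ | $(15,15,15,0,0,0)$ | $w_4,w_5,w_6$ | $w_4$ |
| 5 | 1234 | level | $(20,10,0,30,0,0)$ | $z_3$ | $z_3$ |
| 6 | 124 | $(0,0,3,0,1,-1)$ | $(20,10,0,30,0,0)$ | $w_6$ | $w_6$ |
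| 7 | 1246 | level | $(18,0,0,36,0,18)$ | $z_2$ | $z_2$ |
| 8 | 146 | $(0,\frac32,-\frac32,0,-\frac32,0)$ | $(18,0,0,36,0,18)$ | $w_3,w_5$ | $w_3$ |
| 9 | 1346 | level | $(10,0,20,0,0,30)$ | $z_4$ | $z_4$ |
| 10 | 136 | $(0,3,0,1,-1,0)$ | $(10,0,20,0,0,30)$ | $w_5$ | $w_5$ |

The state after step 10 is the image under $\sigma$ of the state after step 6. The only tie in steps 7–10 is between $w_3$ and $w_5$. Its images under $\sigma$ and $\sigma^2$ are the ties between $w_2,w_4$ and between $w_1,w_6$. In all three ties the least index is the one in $\{1,2,3\}$. Hence steps 11–14 and 15–18 are the images of steps 7–10 under $\sigma$ and $\sigma^2$. The twelve exits

$$z_2,\ w_3,\ z_4,\ w_5,\quad z_1,\ w_2,\ z_6,\ w_4,\quad z_3,\ w_1,\ z_5,\ w_6$$

therefore repeat forever. Cottle's algorithm, with constant column $q+181d\ge0$ and $p=-d$, takes the same steps.

**Theorem 3.** *With the ordinary least-index rule, Lemke's algorithm and Cottle's algorithm can circle when $M$ is sufficient. For each algorithm, the least order of a sufficient matrix for which this can happen is six.*

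*Proof.* The example has order six, and Corollary 2 excludes all smaller orders. □

**Remark.** Under the rotating rule, the exits of index $6$ at steps 6, 13 and 18 bring $\nu_6$ to three, and indices $6$ and $1$ interchange ranks. At step 28 the tie between $w_1$ and $w_6$ is then resolved in favor of $w_6$. Next $z_2$ exits, and step 30 is blocked by $z_0$. Lemke's algorithm stops with the solution

$$w=(1,1,1,0,0,0)^T,\qquad z=\tfrac{91}{3}\,(0,0,0,1,1,1)^T.$$
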